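\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The query cost of sampling a well-conditioned log-concave density\\ outside an unknown polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a known strongly log-concave and log-smooth density on $\RR^d$ with condition number $\kappa$. Let $A$ be the complement of an unknown polyhedron with at most $m$ facets, accessible only through membership queries, and suppose that $e^{-L}\le\rho(A)\le 1/8$. We give an algorithm which, for any fixed accuracy, samples from $\rho$ conditioned on $A$ and estimates $\rho(A)$ in relative error using $(4m)^{\kappa+2}\,\mathrm{poly}(d,\kappa,L,\log m)$ queries. It needs no starting point in $A$ and no mixing assumption. Conversely, for every $\kappa$ there are densities for which any algorithm needs $m^{\kappa-o(1)}$ queries, although $d$ and $L$ are polylogarithmic in $m$. The worst-case query cost is thus polynomial for each fixed $\kappa$, and its degree in $m$ equals the condition number up to an additive $2$.
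\end{abstract}

\section{Introduction}\label{sec:intro}

A system with random input often fails when any one of many linear constraints is violated. The law of the input given failure then has non-convex support, and may have a separate mode for each constraint. Moriarty, Vogrinc and Zocca proposed two algorithms for such targets. Their \emph{ghost sampler} \cite{ghost} is told the constraints. Their \emph{skipping sampler} \cite{skipping} only evaluates the target pointwise, and they found its advantage to lie mainly in low dimension. In this paper we ask what it costs, in arbitrary dimension, to do without the list of constraints. We work under two standing assumptions.

\begin{assumption}\label{ass:rho}
$\rho=e^{-V}$ is a known probability density on $\RR^d$, $d\ge2$, with mean zero. For some $\kappa\ge1$, both $V(x)-\|x\|^2/2$ and $\kappa\|x\|^2/2-V(x)$ are convex.
\end{assumption}

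\begin{assumption}\label{ass:A}
$A$ is a union of at most $m$ unknown open half-spaces, and $p:=\rho(A)$ satisfies $e^{-L}\le p\le 1/8$. The numbers $m$ and $L$ are known.
\end{assumption}

\noindent We use the same letter for a density and its measure. The target is $\pi=\rho\mathbf 1_A/p$. Since $\rho$ is known, evaluating the unnormalised target at $x$ amounts to asking whether $x\in A$. We call this a \emph{query}, and measure cost by the number of queries. Rejection sampling uses $1/p$ of them on average.

We show that the cost can be made polynomial in $d$, $m$ and $L$ for every fixed $\kappa$. The algorithm of Theorem~\ref{thm:upper} uses $(4m)^{\kappa+2}/\eps$ queries, times a polynomial in $d$, $\kappa$, $L$ and $\log(m/\eps)$. With high probability it returns an explicit union of half-spaces $\widehat A$ with
\[
\rho(A\,\triangle\,\widehat A)\le\eps\,p .
\]
The error is relative to the rare event itself. Any method for known constraints can then be applied to $\widehat A$, with no further queries.

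We also show that $\kappa$ has to appear in the exponent. By Theorem~\ref{thm:lower}, there are densities satisfying Assumption~\ref{ass:rho} for which every algorithm needs $m^{\kappa-o(1)}$ queries, whether to draw one approximate sample or to estimate $p$. When the constraints are known, both tasks take time polynomial in $\kappa$ and the other parameters jointly. Knowledge of the polyhedron, which is what separates the two samplers above, can therefore change the cost by a factor exponential in the condition number.

The upper bound rests on one inequality (Theorem~\ref{thm:amp}). From the constraints found so far we build a probability distribution which gives substantial mass to the unexplained part of \emph{every} significant half-space, wherever that half-space lies. The loss in this inequality is $m^{\kappa}$ up to lower order factors, and that exponent is optimal. For sampling and estimation a gap of $2$ between our exponents remains open.

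\subsection{Related work}\label{sec:related}

For a union of known events, the standard estimator goes back to Karp and Luby \cite{KL}. Owen, Maximov and Chertkov \cite{OMC} analyse it for Gaussian half-spaces and apply it to power systems. Mixtures centred at \emph{dominating points}, the minimisers of the rate function on the pieces of the event, are due to Sadowsky and Bucklew \cite{SB}, building on Ney \cite{Ney}. Our distribution uses the same centres, but its purpose is to find the pieces that are missing from the mixture. Bai et al.\ \cite{Bai} enumerate dominating points by optimisation when the model is given explicitly.

Without such a description, the usual tools include subset simulation \cite{AB} and umbrella sampling; see \cite{LSW} for a recent relative error analysis of the latter. Arief et al.\ \cite{Arief} show how an overlooked dominating point causes underestimation that is hard to detect. They obtain a one-sided guarantee for monotone events. Deo and Murthy \cite{DM} obtain asymptotic efficiency from evaluations of a loss function, as the event becomes rare in a fixed dimension. Wang, Katsevich and Tong \cite{WKT} give error bounds under conditions that localise the event around one most likely point. For non-convex sets in high dimension, Vempala and Wibisono \cite{VW} prove polynomial bounds for uniform sampling from a warm start, assuming a Poincar\'e inequality and a volume growth condition. The support of our target can be disconnected.

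Baum \cite{Baum} and Kwek and Pitt \cite{KP} learn intersections of half-spaces from random examples and membership queries. Locating a facet by bisection is their idea, and our finite difference version is close to that of \cite{LSV}. With random examples alone, however, it takes about $1/p$ draws to see one point of $A$. Hiding a random cap from an oracle is also a classical device; see \cite{Brieden}. The new elements here are Theorem~\ref{thm:amp} and the density which shows it to be sharp.

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:results} states the main results. Section~\ref{sec:impl} discusses implementation and extensions. The proofs are in Section~\ref{sec:proofs}.

\section{Probing algorithm}\label{sec:alg}

For $w\ne0$ let $H_w=\{x:\ip wx>1\}$, and for a finite set $W$ of nonzero vectors let $A(W)=\bigcup_{w\in W}H_w$. Every open half-space of $\rho$-measure at most $1/4$ equals $H_w$ for some $w$ with $\|w\|\le9\sqrt\kappa$ (Lemma~\ref{lem:half}). Hence $A=A(W^*)$ for an unknown set $W^*$ of at most $m$ such vectors.

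Define the cumulant generating function, the rate function and the dominating point of $H_w$ by
\[
\Lambda(y)=\log\int e^{\ip yx}\rho(x)\,dx,\qquad
I(x)=\sup_y\{\ip yx-\Lambda(y)\},\qquad
z_w=\operatorname*{argmin}_{\ip wx\ge1}I(x).
\]
Throughout, $B_0$ is a sufficiently large absolute constant, $B\ge B_0$ is a parameter and $\tau=B^{-4}$. For each $w$ we fix a \emph{centre} $\zeta_w$, which may be any point with $\|\zeta_w-z_w\|\le\tau$.

The \emph{probe distribution} $\nu_W$ is the equal mixture of the following two laws. If $W$ is empty, only the second is used.
\begin{itemize}
\item \emph{Near probe.} Draw $Y$ from $\rho$ conditioned on $A(W)$ and return $(1-\tau)Y$.
\item \emph{Far probe.} Draw $\zeta$ uniformly from the list consisting of $0$ and the centres $\zeta_w$, $w\in W$. Independently draw $\sigma\in[1/2,B]$ with $\log\sigma$ uniform. Return a sample from $\mathcal N(\zeta,\sigma^2\mathrm{Id})$.
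\end{itemize}
Neither involves a query.

When a probe lands in $A\setminus A(W)$, we recover a constraint that it violates. Put $g(x)=\max_{w\in W^*}\ip wx$. For $t>0$ we have $g(x)>t$ if and only if $x/t\in A$. So $g$ can be computed by a logarithmic search along a ray, as in the doubling trick of \cite[Section 4.3]{skipping}. The gradient of $g$ is the required constraint. Given an accuracy $\eps\in(0,1)$ and a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:par}
B=B_0+d+L+\kappa\log(4m)+\log\frac{4m}{\eps\delta},\qquad
T=\left\lceil\frac{2(4m)^{\kappa+2}B^{16}}{\eps}\right\rceil,\qquad
\eta=e^{-2B^6}.
\end{equation}

\begin{algorithm}[!h]
\DontPrintSemicolon
Set $W:=\emptyset$\;
\For{$n=1$ \KwTo $T$}{
Draw $X\sim\nu_W$\;
\If{$|W|<m$, $\|X\|\le B^2$ and $X\in A\setminus A(W)$}{
By bisection on $[1,B^3]$ with tolerance $\eta^4$, compute estimates $\hat g$ of $g$ at $X,X+\eta e_1,\dots,X+\eta e_d$\;
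Set $\hat w_i:=(\hat g(X+\eta e_i)-\hat g(X))/\eta$ for $i=1,\dots,d$\;
Add $\hat w$ to $W$ if $\hat w\neq0$, and otherwise leave the loop\;
}}
\KwRet{$\widehat A:=A(W)$}\;
\caption{Probing algorithm}\label{alg:probe}
\end{algorithm}

Call a point \emph{regular} if it is at distance more than $\eta$ from each of the hyperplanes $\{\ip w\cdot=1\}$ and $\{\ip{w-w'}\cdot=0\}$, where $w,w'\in W^*$ and $w\ne w'$. There are at most $m^2$ such hyperplanes.

\begin{proposition}\label{prop:basic}
Algorithm~\ref{alg:probe} has the following properties.
\begin{enumerate}[(i)]
\item As long as all probes have been regular, there is an injection $\hat w\mapsto w$ from $W$ to $W^*$ with $\|\hat w-w\|\le\eta^2$ and $\|w\|\ge B^{-2}$.
\item If $\rho(A\triangle\widehat A)\le\eps p$, then $|\rho(\widehat A)-p|\le\eps p$, and $\rho$ conditioned on $\widehat A$ is within $\eps$ of $\pi$ in total variation.
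\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that a regular probe $X$ passes the test, and let $w\in W^*$ attain the maximum in $g(X)$. Since $\ip wX>1$ and $\|X\|\le B^2$, we have $\|w\|\ge B^{-2}$. By regularity, $g=\ip w\cdot$ on the closed ball of radius $\eta$ about $X$, with values in $(1,B^3]$. Hence $\|\hat w-w\|\le2\sqrt d\,\eta^3\le\eta^2$. Regularity also gives $\ip wX>1+\eta B^{-2}$. If an earlier element $\hat w'$ of $W$ were matched to $w$, then $\ip{\hat w'}X>1+\eta B^{-2}-\eta^2B^2>1$. This contradicts $X\notin A(W)$.

(ii) The first claim is immediate. The total variation distance between the two conditional laws is
\[
1-\frac{\rho(A\cap\widehat A)}{\max\{p,\rho(\widehat A)\}}\le\frac{\rho(A\triangle\widehat A)}p.\qedhere
\]
\end{proof}

\section{Theoretical results}\label{sec:results}

The first result says that $\nu_W$ removes the rarity from all significant half-spaces at once.

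\begin{theorem}[Amplification]\label{thm:amp}
Suppose that Assumption~\ref{ass:rho} holds. Let $m\ge1$, $q\le1/4$ and $B\ge\max\{B_0,d,\kappa\log(4m)\}$. Let $W$ be a set of at most $m$ nonzero vectors with $\rho(A(W))\le q$. Then every open half-space $H$ with $\rho(H)\le q$ and $\rho(H\setminus A(W))\ge e^{-B}$ satisfies
\[
\nu_W\big(\{x\in H\setminus A(W):\|x\|\le B^2\}\big)\ \ge\ \frac{1}{(4m)^{\kappa}B^{15}}\cdot\frac{\rho(H\setminus A(W))}{q}.
\]
\end{theorem}

The exponent arises as follows. Let $z$ be the dominating point of the missing half-space $H$. Follow a Gaussian ray $z+\sigma\xi$ inside the hyperplane $\partial H$ until it meets a known half-space $H_w$. At a point common to both hyperplanes, $I$ can be bounded above by expanding at $z$ and below by expanding at $z_w$. If the two half-spaces are equally likely, the point is therefore at most $\sqrt\kappa$ times as far from $z_w$ as from $z$. Only two coordinates of $\xi$ matter in this comparison, and their squared norm is typically at most about $2\log m$. So the Gaussian centred at $z_w$, which the algorithm can sample, has at least about $m^{1-\kappa}$ times the density of the Gaussian centred at $z$. Guessing $w$ costs one more factor of $m$. The near probe covers the case in which $z$ is close to a known half-space.

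\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:rho} and~\ref{ass:A}, Algorithm~\ref{alg:probe} with the parameters \eqref{eq:par} makes at most
\[
(4m)^{\kappa+2}B^{17}/\eps
\]
queries. With probability at least $1-\delta$, its output satisfies $\rho(A\triangle\widehat A)\le\eps p$.
\end{theorem}

By Proposition~\ref{prop:basic}(ii), this gives an estimate of $p$ with relative error $\eps$ and confidence $1-\delta$. It also gives any number of samples, each within $\eps+\delta$ of $\pi$ in total variation.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\kappa\ge1$, $m\ge3$ and $d=\lceil C_1(\kappa\log m)^3\rceil$, and suppose that $m\ge d^5$. Then there are a density $\rho$ on $\RR^d$ satisfying Assumption~\ref{ass:rho} and a number $p_0\in[2e^{-d^3},1/8]$ for which the following holds. Suppose that a randomised algorithm makes at most $N$ adaptive queries and performs one of these tasks for every union $A$ of at most $m$ open half-spaces with $p_0/2\le\rho(A)\le p_0$:
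\begin{enumerate}[(i)]
\item it returns a point whose law is within $1/4$ of $\pi$ in total variation; or
\item it estimates $\rho(A)$ to relative error $1/4$ with probability at least $3/4$.
\end{enumerate}
Then
\[
N+1\ \ge\ c_1\,(m/d^4)^{\kappa}.
\]
The same bound holds if each query names a line and is answered with the whole intersection of that line with $A$.
\end{theorem}

For fixed $\kappa$, the condition $m\ge d^5$ holds for all large $m$, and the bound is $m^\kappa$ divided by a power of $\log m$. Let $\alpha(\kappa)$ be the infimum of those $\alpha$ for which task (i) can be solved with $m^\alpha\,\mathrm{poly}(d,L)$ queries under Assumptions~\ref{ass:rho} and~\ref{ass:A}, where the polynomial may depend on $\kappa$ and $\alpha$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\kappa\ \le\ \alpha(\kappa)\ \le\ \kappa+2,
\]
and the same is true for task (ii). The proof of Theorem~\ref{thm:lower} also shows that no choice of probe distribution can improve the exponent of $m$ in Theorem~\ref{thm:amp}.

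Taking $m=\lceil\kappa^{20}\rceil$ with $\kappa$ large gives instances in which $d$, $m$ and $L$ are polynomial in $\kappa$, but at least $\kappa^\kappa$ queries are needed. No general-purpose algorithm is therefore polynomial in all four parameters. The statement about lines covers the skipping sampler with any halting index, even if a whole skipping trajectory is charged as one query.

\section{Implementation and extensions}\label{sec:impl}

\subsection{Choice of coordinates}

Half-spaces and queries are preserved by invertible affine maps. The results thus apply whenever $\Sigma^{-1}\preceq\nabla^2V\preceq\kappa\Sigma^{-1}$ for a known positive definite matrix $\Sigma$, whatever the mean of $\rho$. In particular $\kappa=1$ for every nondegenerate Gaussian. Because $\kappa$ enters the exponent, $\Sigma$ should be chosen to minimise it.

\subsection{Computational aspects}

Apart from its queries, Algorithm~\ref{alg:probe} needs two operations on the known density. The first is to approximate $z_w$. This point is the mean of the density proportional to $e^{\lambda\ip wx}\rho(x)$, where $\lambda$ solves a monotone scalar equation. The second is to sample from $\rho$ conditioned on a known union of half-spaces. The method of \cite{KL} reduces this to sampling and integrating $\rho$ on single half-spaces. Both operations are thus log-concave problems, for which polynomial time algorithms are available \cite{LV06}. Our theorems count queries only. We have not optimised the powers of $B$, and the parameters \eqref{eq:par} are not intended for practical use.

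\subsection{Densities which are not log-concave}

The relative error guarantee transfers directly to two larger classes. First, if $\rho/K\le\rho'\le K\rho$, then a successful output for $\rho$ satisfies $\rho'(A\triangle\widehat A)\le K^2\eps\rho'(A)$.

Second, let $\rho'=\sum_{k=1}^n\lambda_k\rho_k$ be a known mixture, and suppose that each component satisfies Assumptions~\ref{ass:rho} and~\ref{ass:A} in its own affine coordinates. One run per component gives sets $\widehat A_k$. With probability at least $1-n\delta$, the function $\sum_k\lambda_k\rho_k\mathbf 1_{\widehat A_k}$ is within $\eps\rho'(A)$ of $\rho'\mathbf 1_A$ in $L^1$.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive absolute constants whose values may change. They do not depend on $B_0$, which is chosen last. In Sections~\ref{sec:prelim}--\ref{sec:pfupper} we have $B\ge\max\{B_0,d,\kappa\log(4m)\}$, and in particular $\kappa\le B$.

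\subsection{Preliminaries}\label{sec:prelim}

We use three standard facts.
\begin{enumerate}[(F1)]
\item Under Assumption~\ref{ass:rho}, each tilted density $\rho_y(x)=e^{\ip yx-\Lambda(y)}\rho(x)$ has covariance matrix $\nabla^2\Lambda(y)$ between $\kappa^{-1}\mathrm{Id}$ and $\mathrm{Id}$. These are the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities.
\item A log-concave density on $\RR$ with mean $0$ and variance $1$ is bounded by $1$ and gives mass at least $1/e$ to $(0,\infty)$. A log-concave density on $\RR$ or $\RR^2$ with mean $0$ and identity covariance is at least $c$ on the ball of radius $1/9$ about $0$. See \cite[Section 5]{LV07}.
\item Let $\rho'$ be $\rho$ conditioned on a convex set of positive measure, and let $E^t$ be the open $t$-neighbourhood of a Borel set $E$. Then $\rho'(E^t)\ge\Phi(\Phi^{-1}(\rho'(E))+t)$, where $\Phi$ is the standard normal distribution function \cite{BaL,Caf}. In particular, for $0<t\le1$,
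\begin{equation}\label{eq:iso}
\rho'(E^t\setminus E)\ge\tfrac t3\min\{\rho'(E),1-\rho'(E)\}.
\end{equation}
\end{enumerate}

By (F1) and convex duality, $I$ is smooth, $I(0)=0$, $\nabla I(0)=0$, $\|\nabla I(z)\|\le\kappa\|z\|$ and
\begin{equation}\label{eq:breg}
\tfrac12\|x-z\|^2\ \le\ I(x)-I(z)-\ip{\nabla I(z)}{x-z}\ \le\ \tfrac\kappa2\|x-z\|^2 .
\end{equation}
Also $\int\|x\|^2\rho\le d$, so the median of $\|x\|$ is at most $\sqrt{2d}$. The map $\nabla V$ is $\kappa$-Lipschitz and has mean zero under $\rho$. Together with (F3), these observations give
\begin{equation}\label{eq:tail}
\rho(\|x\|>B)\le e^{-B^2/4},\qquad\|\nabla V(x)\|\le\kappa(\|x\|+\sqrt d).
\end{equation}
Write $b_0=1/(9\sqrt\kappa)$.

\begin{lemma}\label{lem:local}
Let $\Pi$ be the orthogonal projection onto a subspace $E$ of dimension $1$ or $2$. Let $x\in\RR^d$ and $0<s\le b_0$, and let $D\subset E$ be a Borel set contained in the ball of radius $s$ about $\Pi x$. Then
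\[
\rho(\Pi^{-1}D)\ge c\,\mathrm{Leb}_E(D)\,e^{-I(x)-s\kappa\|x\|}.
\]
\end{lemma}

\begin{proof}
The restriction of $\Lambda$ to $E$ is strongly convex, so there is $y\in E$ with $\Pi\nabla\Lambda(y)=\Pi x$. From $\|y\|^2/\kappa\le\ip y{\nabla\Lambda(y)}=\ip yx$ we get $\|y\|\le\kappa\|x\|$. The image of $\rho_y$ under $\Pi$ is log-concave, with mean $\Pi x$ and covariance between $\kappa^{-1}\mathrm{Id}$ and $\mathrm{Id}$. By (F2) its density is at least $c$ on $D$. On $\Pi^{-1}D$ we have
\[
\log(\rho_y/\rho)\le\ip yx-\Lambda(y)+s\|y\|\le I(x)+s\kappa\|x\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:half}
An open half-space of $\rho$-measure at most $1/4$ equals $H_w$ for some $w$ with $\|w\|\le1/b_0$. For every $w\neq 0$, we have $\ip w{z_w}=1$, the vector $\nabla I(z_w)$ is a positive multiple of $w$, and
\begin{equation}\label{eq:chernoff}
\rho(H_w)\ \le\ e^{-I(z_w)}\ \le\ \max\{e^{-B},B^3\rho(H_w)\}.
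\end{equation}
\end{lemma}

\begin{proof}
Let $a$ be a unit vector. By (F1) and (F2), the density of $\ip a\cdot$ under $\rho$ is at most $\sqrt\kappa$, and $\rho(\ip a\cdot>b)\ge1/e-\sqrt\kappa\max\{b,0\}$. If this measure is at most $1/4$, then $b\ge b_0$, which is the first claim.

The claims about $z_w$ are the optimality conditions, since the unconstrained minimiser $0$ is infeasible. With $y=\nabla I(z_w)$ we have $\ip yx\ge\ip y{z_w}$ on $H_w$. Hence $\rho(H_w)\le e^{\Lambda(y)-\ip y{z_w}}=e^{-I(z_w)}$.

For the last inequality we may assume $I(z_w)\le B$, so that $\|z_w\|\le\sqrt{2B}$ by \eqref{eq:breg}. Apply Lemma~\ref{lem:local} with $E=\RR w$, $x=z_w$ and $s=B^{-2}$. Take for $D$ the open interval of length $s$ which starts at $\Pi z_w$ and lies in $H_w$. This gives $\rho(H_w)\ge cB^{-2}e^{-I(z_w)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:amp}}

Let $Q=A(W)^c$, a closed convex set, and let $\theta=\rho(H\cap Q)/q\in[e^{-B},1]$. Let $z$ be the dominating point of $H$ and $a$ the unit normal pointing into $H$. By \eqref{eq:chernoff} we have $I(z)\le B$, and hence $\|z\|\le\sqrt{2B}$. Since $q\ge e^{-B}$, the same inequalities give $e^{-I(z_w)}\le B^3q$ for all $w\in W$, and also $e^{-I(z)}\ge\theta q$. Thus
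\begin{equation}\label{eq:slack}
I(z)-I(z_w)\le\Delta:=\log(B^3/\theta)\quad(w\in W),\qquad 0\le\Delta\le2B.
\end{equation}
Put $r=\sqrt{2\log(4m)}$ and $h=B^{-2}$, so that $\kappa r^2\le2B$. Consider the cylinder
\[
Z=\{z+v+sa:\ v\perp a,\ \|v\|\le r,\ 0\le s\le h\}.
\]

\medskip\noindent\textbf{Case 1: $Z\not\subset Q$.}
Here we use the near probe. Choose $w\in W$ and $x\in Z\cap H_w$. Then $\|x\|\le4\sqrt B$. Since $\nabla I(z)$ is parallel to $a$, \eqref{eq:breg} gives
\[
I(x)\le I(z)+h\kappa\|z\|+\tfrac\kappa2(r^2+h^2)\le I(z)+\kappa\log(4m)+1 .
\]
The point $x$ lies in the closures of both $H$ and $H_w$, and both half-spaces are at distance at least $b_0$ from the origin. So for $t=B^{-3}$, the open ball of radius $tb_0$ about $(1+t)x$ lies in $H\cap H_w$.

Let $E$ be a plane through the origin containing $a$ and $w$, and let $D$ be the projection of this ball onto $E$. Then $\Pi^{-1}D\subset H\cap H_w$. Lemma~\ref{lem:local}, with $s=t(\|x\|+1)\le5B^{-5/2}$, and \eqref{eq:chernoff} yield
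\begin{equation}\label{eq:contact}
\rho(H\setminus Q)\ \ge\ c\,t^2b_0^2\,e^{-I(x)}\ \ge\ cB^{-7}(4m)^{-\kappa}\rho(H).
\end{equation}

Let $G$ be the set of points of $H\cap Q$ at distance less than $\tau b_0$ from $H\setminus Q$. Apply \eqref{eq:iso} to $\rho$ conditioned on $H$, and then use \eqref{eq:contact}:
\[
\rho(G)\ \ge\ \tfrac13\tau b_0\min\{\rho(H\setminus Q),\rho(H\cap Q)\}\ \ge\ cB^{-12}(4m)^{-\kappa}\rho(H\cap Q).
\]
The right side is at least $cB^{-12}e^{-2B}$. By \eqref{eq:tail}, the set $G'=G\cap\{\|\cdot\|\le B\}$ therefore has $\rho(G')\ge\rho(G)/2$.

Let $y\in G'$ and $y'=y/(1-\tau)$. Some $w'\in W$ satisfies $\ip{w'}y>1-\tau b_0\|w'\|\ge1-\tau$, so $y'\in A(W)$. By \eqref{eq:tail}, $V(y')-V(y)\le3B^2\cdot2\tau B\le1$. The density of the near probe at $y$ is thus
\[
\frac{(1-\tau)^{-d}\rho(y')}{\rho(A(W))}\ge\frac{\rho(y)}{eq}.
\]
It follows that $\nu_W(G')\ge cB^{-12}(4m)^{-\kappa}\theta$, which is more than required.

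\medskip\noindent\textbf{Case 2: $Z\subset Q$.}
Here we use the far probe. For $w\in W$, take the components of $w$ and of $\zeta_w-z$ orthogonal to $a$, and let $\Pi_w$ be the orthogonal projection onto their span. Its range lies in $a^\perp$ and has dimension at most $2$. Let $\varphi$ be the standard Gaussian density on $a^\perp$, and put
\[
\mathcal G=\big\{\xi\in a^\perp:\ \|\Pi_w\xi\|\le r\text{ for all }w\in W,\ \ |\ip z\xi|\le2\|z\|,\ \ \|\xi\|\le3\sqrt d\big\}.
\]
A $\chi^2_2$ variable exceeds $r^2$ with probability $1/(4m)$. Using Markov's inequality for the other two conditions, we get $\varphi(\mathcal G)\ge1-\frac14-\frac14-\frac19>\frac13$.

Fix $\xi\in\mathcal G$ and let
\[
\sigma_*=\sigma_*(\xi)=\max\{\sigma\in[0,B]:z+\sigma\xi\in Q\}.
\]
For each $w\in W$ we have $\ip w{z+\xi}=\ip w{z+\Pi_w\xi}\le1$, because $z+\Pi_w\xi\in Z$. Hence $\sigma_*\ge1$. Consider the points
\begin{equation}\label{eq:points}
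x=z+\sigma\xi+sa,\qquad(1-2\tau)\sigma_*\le\sigma\le(1-\tau)\sigma_*,\qquad0<s\le\tau h .
\end{equation}
Each is a convex combination of $z+\sigma_*\xi$, $z+ha$ and $z$, so it lies in $Q$. It lies in $H$ because $s>0$. Moreover $\|x\|\le B^2$ and $\sigma\in[1/2,B]$. We claim that one of the centres $\zeta$ of the far probe satisfies
\begin{equation}\label{eq:key}
\frac{\|x-\zeta\|^2}{2\sigma^2}-\frac{\|\xi\|^2}2\ \le\ (\kappa-1)\log(4m)+\Delta+1 .
\end{equation}

If $\sigma_*=B$, take $\zeta=0$. The left side is $\|z+sa\|^2/(2\sigma^2)+\ip z\xi/\sigma$. This is at most $1$, since $\sigma\ge B/2$ and $\|z\|\le\sqrt{2B}$.

If $\sigma_*<B$, there is $w\in W$ with $\ip w{z+\sigma_*\xi}=1$, and we take $\zeta=\zeta_w$. Write $\xi'=\Pi_w\xi$ and $x_*=z+\sigma_*\xi'$. The point $x_*$ lies on both $\partial H$ and $\partial H_w$. So the linear term of \eqref{eq:breg} vanishes whether we expand at $z_w$ or at $z$, and
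\[
I(z_w)+\tfrac12\|x_*-z_w\|^2\ \le\ I(x_*)\ \le\ I(z)+\tfrac\kappa2\sigma_*^2\|\xi'\|^2 .
\]
By \eqref{eq:slack} and $\sigma_*\ge1$, this gives
\[
\|x_*-z_w\|\le\sigma_*M,\qquad\text{where }M^2:=\kappa\|\xi'\|^2+2\Delta\le6B.
\]
Let $x'=z+\sigma\xi'+sa$. By \eqref{eq:points} and $\|\zeta_w-z_w\|\le\tau$,
\[
\frac{\|x'-\zeta_w\|^2}{\sigma^2}\le\left(\frac{M+2\tau r+2\tau}{1-2\tau}\right)^2\le M^2+C\tau B\le M^2+2 .
\]
The vector $\xi-\xi'$ is orthogonal to $a$, $\xi'$ and $\zeta_w-z$. Therefore
\[
\|x-\zeta_w\|^2-\sigma^2\|\xi\|^2=\|x'-\zeta_w\|^2-\sigma^2\|\xi'\|^2.
\]
The left side of \eqref{eq:key} is thus at most $\frac{\kappa-1}2\|\xi'\|^2+\Delta+1$. Since $\|\xi'\|\le r$, the claim follows.

For fixed $\sigma$, the map $(\xi,s)\mapsto z+\sigma\xi+sa$ is a bijection from $a^\perp\times\RR$ to $\RR^d$ with Jacobian $\sigma^{d-1}$. By \eqref{eq:key}, at each point \eqref{eq:points} the sum over all centres $\zeta$ of the $\mathcal N(\zeta,\sigma^2\mathrm{Id})$ densities is at least
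\[
c\,\sigma^{-d}\varphi(\xi)\,(4m)^{1-\kappa}e^{-\Delta}.
\]
The scale $\sigma$ has density $1/(\sigma\log(2B))$. By Tonelli's theorem, the probability in the theorem is at least
\[
\frac{c\,(4m)^{1-\kappa}e^{-\Delta}}{(m+1)\log(2B)}\int_{\mathcal G}\varphi(\xi)\int_{(1-2\tau)\sigma_*(\xi)}^{(1-\tau)\sigma_*(\xi)}\frac{\tau h}{\sigma}\,\frac{d\sigma}\sigma\,d\xi
\ \ge\ \frac{c\,(4m)^{-\kappa}\,\theta}{B^3\log(2B)}\cdot\frac{\tau^2h}{B}.
\]
Since $\tau^2h=B^{-10}$, this is at least $(4m)^{-\kappa}B^{-15}\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

Each iteration makes at most one query for its test. There are also at most $m(d+1)$ bisections, each using at most $13B^6$ queries. This gives the stated total. For what follows, note from \eqref{eq:par} that
\[
e^{-B}\le\frac{\eps\delta p}{4m},\qquad T\le e^{3B}.
\]

\emph{All probes are regular with high probability.} Suppose that all earlier probes were regular. By Proposition~\ref{prop:basic}(i), each $\hat w\in W$ has $\|\hat w\|\ge B^{-2}/2$. The point $x=\hat w/\|\hat w\|^2\in\partial H_{\hat w}$ then satisfies $\|x\|\le2B^2$ and $I(x)\le2B^5$. Lemma~\ref{lem:local} with $E=\RR\hat w$ and $s=B^{-2}$ shows that $\rho(A(W))\ge e^{-3B^5}$ when $W\neq\emptyset$.

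In every unit direction, the marginal density of the near probe is therefore at most $2\sqrt\kappa\,e^{3B^5}$, and that of the far probe is at most $1$. Both bounds are at most $e^{B^6}$. The next probe is thus irregular with probability at most $2\eta m^2e^{B^6}$. Summing over iterations, some probe is irregular with probability at most $2e^{5B-B^6}\le\delta/2$.

\emph{The recovered constraints are accurate.} Let $\hat w$ be matched to $w$ as in Proposition~\ref{prop:basic}(i). A point $x\in H_w\triangle H_{\hat w}$ with $\|x\|\le B$ satisfies $|\ip wx-1|\le\eta^2B$, so it is within $\eta^2B^3$ of $\partial H_w$. Hence
\[
\rho(H_w\triangle H_{\hat w})\le e^{-B^2/4}+2\sqrt\kappa\,\eta^2B^3\le e^{-B}\le\frac{\eps p}{4m}.
\]
As long as all probes are regular, it follows that $\rho(A(W)\setminus A)\le\eps p/4$, and so $\rho(A(W))\le2p\le1/4$. If in addition $|W|=m$, the matching is onto and $\rho(A\setminus A(W))\le\eps p/4$.

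\emph{Progress.} Call an iteration \emph{open} if all earlier probes were regular and $\rho(A\setminus A(W))>\eps p/2$ at its start. In an open iteration $|W|<m$, and some $w\in W^*$ has
\[
\rho(H_w\setminus A(W))\ge\frac{\eps p}{2m}\ge e^{-B}.
\]
By Theorem~\ref{thm:amp} with $q=2p$, the probe passes the test with conditional probability at least
\[
\lambda=\eps(4m)^{-\kappa-1}B^{-15}.
\]
Let $Y_n=0$ if iteration $n$ is open and its probe fails the test, and let $Y_n=1$ otherwise. Then $\sum_{n\le T}Y_n$ stochastically dominates a $\mathrm{Bin}(T,\lambda)$ variable. Since $T\lambda\ge8mB$, the Chernoff bound gives
\[
\PP\Big(\sum_{n\le T}Y_n\le m\Big)\le e^{-T\lambda/8}\le e^{-B}\le\delta/2.
\]

Suppose that all probes are regular and $\rho(A\setminus\widehat A)>\eps p/2$. The set $A(W)$ only grows, so every iteration was open, and hence $\sum_{n\le T}Y_n\le m$. With probability at least $1-\delta$ we therefore have both $\rho(A\setminus\widehat A)\le\eps p/2$ and $\rho(\widehat A\setminus A)\le\eps p/4$. \qed

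\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a nearly round polytope whose facets are at distance $1$ from the origin, and a density whose tails are light only in the directions of these facets. A further half-space at distance almost $\sqrt\kappa$, in a random direction, then carries most of the rare event, but any one query is very unlikely to detect it.

Take $C_1$ large, and set
\[
\gamma=\frac1{\kappa\log m},\qquad k=\log\frac m{d^4},\qquad s=\sqrt{\frac{2k}d},\qquad\beta=d^2 .
\]
The hypotheses give $\gamma\le1/10$, $1\le k\le\log m\le d^{1/3}$, $2k^2\le d$, $s^2\le1/2$ and $3/(\gamma s)\le d$. For $u$ uniform on the unit sphere and $0\le t\le1$,
\begin{equation}\label{eq:cap}
\frac{(1-t^2)^{(d-1)/2}}{2d}\le\PP(u_1\ge t)\le e^{-dt^2/2}.
\end{equation}
The upper bound is \cite[Lemma 2.2]{Ball}. For the lower bound, compare the cap with its flat base, and note that the unit ball of $\RR^d$ has at most twice the volume of the unit ball of $\RR^{d-1}$.

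\medskip\noindent\emph{Step 1: the polytope.} Let $n=\lfloor(m-1)/2\rfloor\ge d^4e^k/3$, and draw independent uniform unit vectors $a_1,\dots,a_n$. By \eqref{eq:cap}, $\PP(\ip{a_i}v\ge s)\ge e^{-k-1}/(2d)$ for every unit vector $v$. The sphere has a $\gamma s$-net with at most $(3/(\gamma s))^d\le d^d$ points. The probability that some net point $v$ has $\ip{a_i}v<s$ for all $i$ is at most $d^de^{-d^3/(6e)}<1$. We can therefore fix the $a_i$ so that
\[
f(x):=\max_i|\ip{a_i}x|\ \ge\ (1-\gamma)s\|x\|\qquad\text{for all }x .
\]
The polytope $Q=\{f\le1\}$ has at most $m-1$ facets, and it lies in the ball of radius $1/((1-\gamma)s)$.

\medskip\noindent\emph{Step 2: the density.} The Moreau envelope $\tilde f(x)=\inf_y\{f(y)+\|x-y\|^2/2\}$ is even and convex, and its gradient is $1$-Lipschitz. Since $f$ is nonnegative and $1$-Lipschitz with $f(0)=0$,
\[
\max\{0,f(x)-\tfrac12\}\le\tilde f(x)\le\min\{f(x),\tfrac12\|x\|^2\}.
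\]
Let $U(x)=\|x\|^2/2+(\kappa-1)\tilde f(x)$ and $\rho\propto e^{-\beta U}$. The image of $\rho$ under $x\mapsto\sqrt\beta x$ satisfies Assumption~\ref{ass:rho}. This scaling does not affect the number of queries, so we keep the present coordinates.

Since $\|x\|^2/2\le U(x)\le\kappa\|x\|^2/2$, the integral of $e^{-\beta U}$ lies between $(2\pi/(\beta\kappa))^{d/2}$ and $(2\pi/\beta)^{d/2}$. On $Q^c$ we have $\|x\|\ge f(x)>1$, and so $U\ge\kappa/2$. Thus $e^{-\beta U(x)}\le e^{-(\beta-1)\kappa/2}e^{-\|x\|^2/2}$ there. Put $p_0=e^{-\beta\kappa(1-\gamma)/2}$, which lies in $[2e^{-d^3},1/8]$. Then
\begin{equation}\label{eq:decoy}
\frac{\rho(Q^c)}{p_0}\le(\beta\kappa)^{d/2}\,e^{\kappa/2-\beta\kappa\gamma/2}\le\frac1{10},
\end{equation}
because $\kappa\le d$ and $\beta\kappa\gamma=d^2/\log m\ge d^{5/3}$.

\medskip\noindent\emph{Step 3: the hidden half-space.} Let $t=\gamma/(10\sqrt\kappa)$ and $b=(1-\gamma)\sqrt\kappa$. Note that $dt^2\ge C_1(\log m)/100$. Call a unit vector $u$ \emph{admissible} if $f(u)\le t$. By \eqref{eq:cap}, a uniform unit vector is admissible with probability at least $1-me^{-dt^2/2}\ge1/2$.

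For admissible $u$, consider the open ball of radius $t$ about $(b+t)u$. It lies in $\{\ip u\cdot>b\}$. Its points satisfy $\|x\|\le(1-\frac45\gamma)\sqrt\kappa$ and $f(x)\le(b+t)t+t\le\gamma/5$. Hence, on this ball,
\[
U(x)\le\frac\kappa2\Big(1-\frac{4\gamma}5\Big)^2+\frac{\kappa\gamma}5\le\frac\kappa2(1-\gamma).
\]
The ball has volume at least $(2t/\sqrt d)^d$, so
\[
\rho(\ip u\cdot>b)\ \ge\ \Big(\frac{2t^2\beta}{\pi d}\Big)^{d/2}p_0\ \ge\ p_0 .
\]
By continuity and \eqref{eq:decoy}, for $j=1,2$ there is $b_{u,j}\ge b$ such that
\[
A_{u,j}=Q^c\cup\{\ip u\cdot>b_{u,j}\}\qquad\text{satisfies}\qquad\rho(A_{u,j})=p_0/j .
\]
Each $A_{u,j}$ is a union of at most $m$ open half-spaces. It differs from $Q^c$ only within the cap $K_u=Q\cap\{\ip u\cdot>b\}$.

\medskip\noindent\emph{Step 4: indistinguishability.} Let $u$ be uniform among the admissible vectors. Fix $x\in\RR^d$. If $x\notin Q$, then $x\notin K_u$. Otherwise, Step 1 and \eqref{eq:cap} give
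\begin{equation}\label{eq:hide}
\PP(x\in K_u)\le2e^{-db^2(1-\gamma)^2s^2/2}=2e^{-\kappa k(1-\gamma)^4}\le\omega:=2e^4(m/d^4)^{-\kappa},
\end{equation}
where we used $\kappa k\gamma\le1$.

Run the algorithm on $A_{u,1}$, $A_{u,2}$ and $Q^c$ with the same internal randomness. Stop the last run, with an arbitrary output, if it attempts more than $N$ queries. The run on $Q^c$ is independent of $u$. A point query of this run has a different answer for $A_{u,1}$ or $A_{u,2}$ only if it lies in $K_u$. A line query has a different answer only if an endpoint of its intersection with $Q$ lies in $K_u$. By \eqref{eq:hide}, with probability at least $1-(2N+1)\omega$ all three runs coincide and, in task (i), their common output is not in $K_u$.

In task (i), the target for $A_{u,1}$ gives mass at least $9/10$ to $K_u$, by \eqref{eq:decoy}. The output must therefore lie in $K_u$ with probability at least $9/10-1/4>1/2$. In task (ii), the acceptable answers for $A_{u,1}$ and $A_{u,2}$ form disjoint intervals. Both runs are correct with probability at least $1/2$, and then they differ. In either case $(2N+1)\omega\ge1/2$, which proves the theorem. \qed

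\medskip
Finally, integrating \eqref{eq:hide} shows that every probability measure $\nu$ has $\nu(K_u)\le\omega$ for some admissible $u$. The half-space $H=\{\ip u\cdot>b_{u,1}\}$ then satisfies $\rho(H)\le p_0$ and $\rho(H\cap Q)\ge\frac9{10}p_0$, while $\nu(H\cap Q)\le\omega$. After rescaling, the hypotheses of Theorem~\ref{thm:amp} hold with $A(W)=Q^c$, $q=p_0$ and $B=B_0+d^3$, which is polylogarithmic in $m$ for fixed $\kappa$. So the exponent $\kappa$ in that theorem cannot be lowered, whatever probe distribution is used.

\end{document}
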